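# Which Diversity Indices Can Be Maximized in Committee Elections? Two Classifications under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the task of finding a most diverse committee among those whose Satisfaction Approval Voting score meets a given bound. Assuming the Exponential Time Hypothesis (ETH), we classify the tractable diversity indices in two large classes.

The first class consists of all indices that ignore unaffected labels, are scale invariant, and weakly favor rare labels at every order. No continuity or computability is required. Such an index can be maximized in polynomial time if and only if it is a *cascade*: an explicit lexicographic combination of finitely many power sums, richness, and the Lexicographic Counting Index of Böhm, Bredereck, and Fluschnik.

The second class consists of sums of a function $\varphi$ of the label proportions, where the derivatives of $\varphi$ obey power bounds near zero. Here polynomial time requires $\varphi$ to be a polynomial near zero, and this suffices if index values can be compared efficiently. For rational polynomials of degree $b$, the best exponent of the running time is $\Theta(b)$. In particular, ETH rules out polynomial time for Shannon's entropy, a case left open by Böhm et al., and for Hill numbers of every non-integer real order.

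## 1 Introduction

A funding body that selects $k$ projects may want both strong voter support and a broad spread of topics. Böhm, Bredereck, and Fluschnik [2026] model this by giving each candidate a label and asking for the most diverse committee that reaches a prescribed score. Diversity is measured by an index, and the organizer has to choose one. Ecology alone offers a continuum of options.

Böhm et al. compare four indices: richness, the Simpson index, Shannon's entropy, and their new Lexicographic Counting Index ($LC$). For the score of Satisfaction Approval Voting (SAV), they give polynomial-time algorithms for richness, for $LC$, and for the decision problem of the Simpson index. They leave entropy open. This raises a broader question: which indices with desirable properties can be maximized at all? We show that, under three natural axioms and ETH, their three tractable cases already display every available mechanism.

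**Our Contributions.** Our main result (Theorem 1) concerns all indices satisfying Independence, Scale Invariance, and Complete Balancing. The last property continues two properties of Böhm et al. to all orders, and all four of their indices satisfy the three axioms. Under ETH, such an index is tractable for SAV exactly if it is a cascade. A cascade compares finitely many power sums of the label counts, beginning with that of Simpson. It may consult richness at any point and may break the remaining ties by $LC$. Consequently, every tractable index in this class that separates all label distributions must end with $LC$.

Our second result (Theorem 2) needs no axioms and treats indices that sum a tame function of the label proportions. Under ETH, only functions that are polynomials near zero can be tractable, and the exponent must grow linearly with the degree. This settles the Hill numbers of all real orders $q\ge0$ under ETH, including the question of Böhm et al. on entropy.

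Both lower bounds come from one reduction. The index is fixed and the label counts are bounded by the input length, so the reduction cannot choose the numbers to which it would like to apply Knapsack. Instead, we show that when all counts are large and close together, the hard indices compare their first $d$ moments lexicographically. We then encode a formula with $\mu$ clauses in $d$ moments of integers of size $2^{O(\mu/d^2)}$. Making the counts large enough costs a power $d+1$, which leaves an election of size $2^{O(\mu/d)}$.

A star (★) indicates that the proof is in the appendix.

**Related Work.** Celis et al. [2018] and Bredereck et al. [2018] impose diversity through quotas. We use the index-based model of Böhm et al. [2026], and our algorithm for cascades reuses their idea of valuing a candidate by its rank within its label. Echenique et al. [2026] compare diversity by majorization. Hardness is known for other objectives, such as entropy minimization with probabilities given in binary [Kovačević et al., 2012] and Solow–Polasky diversity [Emmerich et al., 2026]. There, the reduction can choose the probabilities or distances.

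Our axioms have counterparts in welfare economics [d'Aspremont and Gevers, 2002]. Complete Balancing is a discrete form of the transfer principles of Kolm [1976] and Fishburn and Willig [1984]. With continuity, related axioms lead to generalized entropies and Hill numbers [Shorrocks, 1984; Leinster, 2021]. Without continuity, Deschamps and Gevers [1978] jointly characterize leximin and utilitarian rules under a stronger invariance. We use the classical idea of comparing orders of magnitude in an ordered group [Hahn, 1907]. These characterizations do not involve computation.

Gandikota et al. [2016] prove that finding a subset with prescribed moments is NP-hard, and Wan and Zhang [2026] use moment completion over finite fields to prove hardness of decoding. In the reduction of Gandikota et al., the integers become longer as $d$ grows, whereas we need them to become quadratically shorter. Packing many clauses into few equations is a standard route to ETH lower bounds; see Knop et al. [2018]. Encoding long numbers by fractions with small prime denominators, as our SAV construction does, appears in Wojtczak [2018].

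## 2 The Model

Write $[t]=\{1,\dots,t\}$ and $\mathbb N=\{1,2,\dots\}$. An *election* has agents, candidates, a list $U(a)$ of approved candidates for each agent $a$, and a size $k\in\mathbb N$. Each candidate carries one of $m$ labels. A *committee* is a set $S$ of $k$ candidates, and $n_l(S)$ is the number of its members with label $l$. Its *profile* is the polynomial
$$\chi_S(T)=\sum_{l\in[m]}T^{\,n_l(S)}.$$
The coefficients of $\chi_S$ form the distribution vector of Böhm et al. A *diversity index* $D$ assigns a real number to each committee of each election.

A score $s$ is *separable* if $s(S)=\sum_{c\in S}w(c)$ for nonnegative rational weights computable in polynomial time. SAV is the case $w(c)=\sum_{a:\,c\in U(a)}1/|U(a)|$. Clearing denominators gives the integer convention of Böhm et al.

**Definition 1** (MAX-$(D,s)$-DSCR). The input is an election and a bound $\beta$. A committee $S$ is *feasible* if $s(S)\ge\beta$. The task is to return a feasible committee maximizing $D$, if one exists.

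The decision version, $(D,s)$-DSCR, asks whether a feasible committee reaches a given rational diversity threshold. We write $N$ for the input length and call $D$ *tractable* if MAX-$(D,\mathrm{SAV})$-DSCR is solvable in polynomial time.

A CNF formula is *sparse* if each clause has at most three literals, on distinct variables, and each variable occurs in at most three clauses. We use the following consequence of ETH. It follows from the sparsification lemma [Impagliazzo et al., 2001] by replacing the occurrences of each variable with copies linked in a cycle of implications.

**Fact 1.** Under ETH, there is an $\varepsilon>0$ such that satisfiability of sparse formulas with $\mu$ clauses cannot be decided in time $O(2^{\varepsilon\mu})$.

## 3 The Diversity Indices

**Example 1.** Let $k=10$ and $m=4$, and let $S_1$ and $S_2$ have counts $(2,2,2,4)$ and $(1,3,3,3)$. The first committee has one unusually frequent label, and the second has one unusually rare label. ◁

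**Known Indices.** Let $\sigma_i(S)$ be the number of labels with $n_l(S)\ge i$. Richness is $Ri=\sigma_1$. The index $LC$ ranks committees lexicographically by $(\sigma_1,\dots,\sigma_k)$. Equivalently, it prefers $S$ to $S'$ if the lowest nonzero coefficient of $\chi_S-\chi_{S'}$ is negative.

For $\varphi\colon(0,1]\to\mathbb R$, define the *sum index*
$$D_\varphi(S)=\sum_{l:\,n_l(S)>0}\varphi\big(n_l(S)/k\big).$$
The Simpson index $Si$ has $\varphi(x)=-x^2$, and Shannon's entropy $Sh$ has $\varphi(x)=-x\log x$. The Hill number of order $q\ge0$ [Hill, 1973] ranks committees like $D_\varphi$, with $\varphi(x)=x^q$ for $q<1$, $\varphi(x)=-x\log x$ for $q=1$, and $\varphi(x)=-x^q$ for $q>1$.

**Definition 2.** The function $\varphi$ is *tame* if it is infinitely differentiable on some interval $(0,\rho)$ and, for each $j\ge2$, one of the following holds:

- $\varphi^{(j)}(x)=0$ for all sufficiently small $x>0$;
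- there is a constant $C$ with $x^C\le|\varphi^{(j)}(x)|\le x^{-C}$ for all sufficiently small $x>0$.

Every finite sum of terms $x^\alpha(\log x)^ig(x)$, with $\alpha$ real, $i$ a nonnegative integer, and $g$ analytic at $0$, is tame. Indeed, these sums are closed under differentiation. After merging terms with equal $i$ and equal $\alpha$ modulo $1$, each nonzero sum has a single dominant term at $0$. In particular, all the functions above are tame.

**Cascades.** For $j\ge2$, let
$$P_j(S)=(-1)^{j+1}\sum_{l\in[m]} n_l(S)^j.$$
Thus $P_2=k^2\,Si$.

**Definition 3.** Choose $b\ge1$ and form the list $P_2,\dots,P_b$, which is empty for $b=1$. Optionally insert $Ri$ at any position, and then optionally append $LC$. An index is a *cascade* if, in all elections, it ranks committees lexicographically by one fixed list of this kind.

**Remark 1.** $Ri$, $Si$, and $LC$ are the cascades with one entry. In Example 1, $Ri$ and $Si$ see a tie, whereas $Sh$, $P_3$, and $LC$ prefer $S_1$. ◁

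## 4 Which diversity indices can be maximized?

Our first property says that label counts shared by two committees do not affect their comparison.

**Property 1** (Independence). Let $S_1,S_2$ be committees of one election, and let $S_3,S_4$ be committees of a possibly different election. If $\chi_{S_1}-\chi_{S_2}=\chi_{S_3}-\chi_{S_4}$, then $D(S_1)\ge D(S_2)$ if and only if $D(S_3)\ge D(S_4)$.

The second says that only proportions matter.

**Property 2** (Scale Invariance). If the label counts of $S_3,S_4$ are those of $S_1,S_2$ multiplied by some $c\in\mathbb N$, then $D(S_1)\ge D(S_2)$ if and only if $D(S_3)\ge D(S_4)$.

For the third, define the *transfer of order $j\ge2$ at count $n\ge0$* as
$$e_{j,n}=-T^n(1-T)^j.$$
The transfer $e_{2,n}$ replaces two counts $n,n+2$ by $n+1,n+1$. Moreover,
$$e_{j+1,n}=e_{j,n}-e_{j,n+1}.\tag{1}$$
So accepting transfers of order $j+1$ means that a transfer of order $j$ is worth at least as much when it concerns rarer labels. In Example 1, $\chi_{S_1}-\chi_{S_2}=e_{3,1}$.

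**Property 3** (Complete Balancing). If $\chi_{S_1}-\chi_{S_2}=e_{j,n}$ for some $j\ge2$ and $n\ge0$, then $D(S_1)\ge D(S_2)$.

Order $2$ corresponds to Weak Occurrence Balancing in Böhm et al., and order $3$ to a weak form of their Prioritization of Rare Label Balancing.

**Observation 1** (★). *All cascades and all Hill numbers of order $q\in[0,2]$ satisfy Properties 1–3. In particular, $Ri$, $Si$, $Sh$, and $LC$ do.*

We can now state the two classifications.

**Theorem 1.** *For every cascade $D$ and every separable $s$, MAX-$(D,s)$-DSCR is solvable in polynomial time. Conversely, under ETH, every tractable index satisfying Properties 1–3 is a cascade.*

**Corollary 1.** *Assume ETH. Let $D$ be a tractable index that satisfies Properties 1–3 and ties two committees only if their profiles are equal. Then there is a $b$ such that $D$ agrees with $LC$ on all pairs of committees with equal $P_2,\dots,P_b$.*

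*Proof.* A cascade without $LC$ ties committees whose profiles differ by $e_{b+1,1}$. So the list of $D$ ends with $LC$. Whenever $Ri$ separates two committees, it agrees with $LC$. ∎

**Theorem 2.** *Let $\varphi$ be tame.*

1. *Suppose $\varphi$ agrees with a polynomial on some interval $(0,\rho)$, and the values of $D_\varphi$ on two committees can be compared in polynomial time. Then MAX-$(D_\varphi,s)$-DSCR is solvable in polynomial time for every separable $s$.*
2. *If $\varphi$ is not a polynomial on any interval $(0,\rho)$, then, under ETH, $D_\varphi$ is not tractable.*
3. *If $\varphi$ is a rational polynomial of degree $b$ on all of $(0,1]$, then MAX-$(D_\varphi,\mathrm{SAV})$-DSCR is solvable in time $O(N^{b+O(1)})$ and, under ETH, requires time $N^{\Omega(b)}$. The constants in the exponents are absolute.*

**Corollary 2.** *Assume ETH. The Hill number of real order $q\ge0$ is tractable exactly if $q\in\{0,2,3,4,\dots\}$. The decision problem $(Sh,\mathrm{SAV})$-DSCR is not in $\mathbf P$.*

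All hard indices share one further property. Let $y_1,\dots,y_m\in\{0,\dots,Y\}$ and $n_0\in\mathbb N$. In an *offset election*, label $i$ has $n_0+y_i$ *mandatory* candidates and one *optional* candidate $o_i$. For $I\subseteq[m]$, let $S_I$ consist of all mandatory candidates and all $o_i$ with $i\in I$. The *moments* of $I$ are $M_j(I)=\sum_{i\in I}y_i^j$, with $M_0(I)=|I|$. If $S_I$ and $S_{I'}$ are both committees, then $|I|=|I'|$.

**Property 4** (Resolution). An index $D$ *resolves $d$ moments* if there are $K\in\mathbb N$ and signs $\eta_1,\dots,\eta_d\in\{\pm1\}$ such that the following holds in every offset election with $m\ge K$, $Y\ge1$, and $n_0=Km^KY^{d+1}$. If $S_I,S_{I'}$ are committees and $j\in[d]$ is the least index with $M_j(I)\ne M_j(I')$, then $D(S_I)-D(S_{I'})$ is nonzero and has the sign of $\eta_j\big(M_j(I)-M_j(I')\big)$.

The next two statements use no complexity assumption.

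**Theorem 3** (★). *An index satisfying Properties 1–3 is a cascade or resolves $d$ moments for every $d$.*

**Observation 2** (★). *If $\varphi$ is tame and is not a polynomial of degree at most $d$ on any interval $(0,\rho)$, then $D_\varphi$ resolves $d$ moments.*

## 5 Complexity Results

### 5.1 Algorithms

**Theorem 4.** *If $D$ is a cascade and $s$ is separable, then MAX-$(D,s)$-DSCR is solvable in polynomial time.*

*Proof.* Sort the candidates of each label by nonincreasing weight, and call a candidate's position its *level*. A committee is *sorted* if it takes an initial segment from each label. Replacing a committee by the sorted one with the same counts does not lower its score. So we may discard all levels above $k$.

Replace the entry $LC$, if present, by $\sigma_1,\dots,\sigma_k$. Each entry is now a sum over labels. Hence $D$ ranks committees lexicographically by
$$V(S)=\sum_{l\in[m]}\sum_{n=1}^{n_l(S)}\tau(n)$$
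for suitable integer vectors $\tau(n)$. Balancing of order $2$ gives $\tau(n)\ge\tau(n+1)$ lexicographically.

Put $\widetilde V(S)=\sum_{c\in S}\tau(\operatorname{level}(c))$. Then $\widetilde V(S)\le V(S)$, with equality for sorted committees. Since some optimal committee is sorted, every feasible maximizer of $\widetilde V$ is optimal.

Let $x_n$ be the number of chosen candidates of level $n$. The vector $\widetilde V$ begins with a part $v$ of constantly many integers. These are linear in $x$ and have absolute value at most $k^{b+1}$. If $LC$ is present, $v$ is followed by $x_1,\dots,x_k$. For given $x_n$, it is best to take the $x_n$ heaviest candidates of level $n$.

Dynamic programming over the levels therefore computes, for all $n,\kappa,v$, the largest score $B(n,\kappa,v)$ of $\kappa$ candidates that have level at least $n$ and contribute $v$. This table has polynomial size. Choose the lexicographically largest $v$ with $B(1,k,v)\ge\beta$; if there is none, no committee is feasible. Then fix $x_1,x_2,\dots$ in turn, each as large as possible subject to the table showing a feasible completion with total $v$. The result maximizes $\widetilde V$. ∎

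**Observation 3.** *The upper bounds in parts 1 and 3 of Theorem 2 hold.*

*Proof.* Suppose $\varphi$ has degree at most $b$ on $(0,\rho)$. The *signature* of a set of at most $k$ candidates consists of its size, the multiset of its label counts that are at least $\rho k$, and the power sums of orders $0,\dots,b$ of its other positive counts. The multiset has at most $1/\rho$ members, so there are polynomially many signatures.

Process the labels one at a time. Try every count with the heaviest candidates of the current label, and keep one set of largest score for each signature. The signature of a committee determines $D_\varphi$, so an optimal committee survives. We find it by comparing the feasible survivors.

If $\varphi$ is a rational polynomial of degree $b$, then a fixed multiple of $k^bD_\varphi$ is an integer of absolute value $O(k^{b+1})$, and the same holds for its partial sums. Using only this integer and the size as the signature gives time $O(N^{b+O(1)})$ for SAV. ∎

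### 5.2 Lower Bounds

We first encode a formula in the moments of short integers. In this subsection, constants hidden in $\mu^{O(1)}$ may depend on $h$ and $K$, and $\mu$ is sufficiently large.

**Theorem 5.** *Fix $h\in\mathbb N$ and let $d=6h$. From a sparse formula with $\mu$ clauses, one can compute in time $\mu^{O(1)}$ integers $y_1,\dots,y_m\in\{0,\dots,Y\}$ and a target multiset of at most $m$ integers from the same range, with power sums $M_0^*,\dots,M_d^*$, such that*
$$\mu\le m\le\mu^{O(1)},\qquad 2^{\mu/h^2}\le Y\le2^{3\mu/h^2}\mu^{O(1)},$$
*and the formula is satisfiable if and only if some $I\subseteq[m]$ has $M_j(I)=M_j^*$ for $j=0,\dots,d$.*

*Proof.* **Equations.** For each clause, introduce two new $0/1$ variables and require that the sum of its literals minus these two variables equals $1$. A negated literal contributes $1-z_v$. The system has a $0/1$ solution exactly if the formula is satisfiable. Under any $0/1$ assignment, the two sides of an equation differ by at most $3$. Each equation shares variables with at most six others, so we can color the equations with seven colors such that equations of equal color share no variable.

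Let $\ell=\lceil\log_2\mu\rceil$. Cut each color class into as few *blocks* of at most $h^2\ell$ equations as possible. The number $r$ of blocks satisfies
$$\mu/(h^2\ell)\le r\le\mu/(h^2\ell)+7.$$
Give each block its own prime $p$ with $4^\ell<p<2\cdot4^\ell$. There are enough primes by the prime number theorem, and all of them exceed $d$.

Cut the block of $p$ into possibly empty *slots* $(p,1),\dots,(p,h)$ of at most $h\ell$ equations each. Multiply the equations of a slot by $1,4,4^2,\dots$ and add them, obtaining
$$\sum_v\alpha_{p,c,v}\,z_v=\gamma_{p,c}.\tag{2}$$
For a $0/1$ assignment, the two sides of (2) differ by less than $4^{h\ell}<p^h$, and they are equal only if every equation of the slot holds. So it suffices to enforce (2) modulo $p^h$. Each variable occurs in at most three slots, which lie in different blocks.

**Points.** A rational is *$p$-integral* if its denominator is not divisible by $p$. Congruences modulo powers of $p$ are taken among such rationals. We say that a rational $\pi$ *lies in slot $(p,c)$ with load $\alpha$* if
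$$p\pi\equiv c+p^{3h}\alpha\pmod{p^{6h}}.\tag{3}$$
The point $c/p$ has load $0$, and $\pi_{p,c}=(c+p^{3h}\gamma_{p,c})/p$ has load $\gamma_{p,c}$.

For a variable $v$, let $Q_v$ be the product of the primes of its blocks. By the Chinese remainder theorem, there is a fraction $\pi_v$ with denominator $Q_v$ and numerator in $[0,Q_v^{6h})$ that lies in each slot $(p,c)$ of $v$ with load $\alpha_{p,c,v}$. Each of our points is $p$-integral for every prime $p$ in whose slots we have not placed it. All of them have absolute value at most some integer $B$ with $d\le B\le\mu^{O(1)}$.

For a $0/1$ assignment $z$, integers $\omega_{p,c}$, and a polynomial $g$, define
$$\Lambda(g)=\sum_vz_v\,g(\pi_v)+\sum_{p,c}\big(\omega_{p,c}\,g(c/p)-g(\pi_{p,c})\big).$$
We claim that $z$ solves the system exactly if there are integers $\omega_{p,c}$ and $\omega_0,\dots,\omega_d$ with
$$\Lambda(g)+\sum_{i=0}^d\omega_i\,g(i)=0\quad\text{for all }g\in\mathbb Q[X]\text{ of degree at most }d.\tag{4}$$

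**From (4) to a solution.** Fix a slot $(p,c)$ and let
$$\Psi(Z)=Z^{4h}(Z-c)\prod_{c'\in[h]\setminus\{c\}}(Z-c')^2.$$
This polynomial has degree $6h-1$. We evaluate (4) for $g(X)=\Psi(pX)$ modulo $p^{4h}$.

At a $p$-integral point, $g$ is divisible by $p^{4h}$. At a point in slot $(p,c')$ with load $\alpha$, Taylor expansion gives the value $\Psi(c')+p^{3h}\alpha\Psi'(c')$ modulo $p^{6h}$. Here $\Psi(c')=0$, and $\Psi'(c')=0$ unless $c'=c$. Hence
$$p^{3h}\,\Psi'(c)\Big(\sum_v\alpha_{p,c,v}z_v-\gamma_{p,c}\Big)\equiv0\pmod{p^{4h}}.$$
Since $p>h$, the prime $p$ does not divide $\Psi'(c)=c^{4h}\prod_{c'\ne c}(c-c')^2$. So (2) holds modulo $p^h$.

**From a solution to (4).** Let $\omega_{p,c}$ be one minus the number of variables of slot $(p,c)$ with $z_v=1$. In every slot, the signed multiplicities in $\Lambda$ then sum to zero. By (2), the loads weighted by these multiplicities also sum to zero.

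For $0\le j\le6h$, (3) shows that $\pi^j$ differs from
$$p^{-j}\big(c^j+jc^{j-1}p^{3h}\alpha\big)$$
by a $p$-integral number. These expressions cancel within each slot. Thus $\Lambda(X^j)$ is $p$-integral for every block prime $p$.

Let $L_0,\dots,L_d$ be the Lagrange polynomials for the nodes $0,\dots,d$. Their denominators divide $d!$, so $\Lambda(L_i)$ is $p$-integral for every block prime $p$.

Now let $p'$ be any other prime. Each $L_i$ takes integer values at $d+1$ consecutive integers, and hence at all integers. Every point in $\Lambda$ is $p'$-integral, so it is congruent to an integer modulo any prescribed power of $p'$. Its value under $L_i$ is therefore $p'$-integral as well.

It follows that $\omega_i=-\Lambda(L_i)$ is an integer. Since $g=\sum_ig(i)L_i$, this choice satisfies (4), which proves the claim. As $|L_i|\le(B+d)^d$ at all our points, all the chosen integers $\omega$ have absolute value at most a computable bound $W$ with $\mu\le W\le\mu^{O(1)}$.

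**The instance.** Call the points $c/p$ and $0,\dots,d$ *free*. As items, take each $\pi_v$ once and each free point $2W$ times. As the target, take each $\pi_{p,c}$ once and each free point $W$ times. A selection with $W+\omega$ copies of each free point matches the target in all power sums of orders $0,\dots,d$ exactly if (4) holds.

Finally, let $Q$ be the product of the block primes, and apply $\pi\mapsto Q(\pi+B)$ to all points. This invertible affine map preserves the matching condition and produces integers between $0$ and $Y=2QB$. The bounds on $Y$ follow from $4^{\ell r}\le Q\le8^{\ell r}$. ∎

We now let the score order the moments in the opposite way to the index.

**Theorem 6.** *Assume ETH, and let $\varepsilon$ be as in Fact 1. If $D$ resolves $6h$ moments and MAX-$(D,\mathrm{SAV})$-DSCR is solvable in time $O(N^a)$ with $a\ge1$, then $a\ge\varepsilon h/22$.*

*Proof.* Let $d=6h$. The constant $K$ and the signs $\eta_j$ of Property 4 are all that the reduction needs to know about $D$. Apply Theorem 5 to a sparse formula, and call $I$ a *solution* if it matches all target moments. Form the candidates of the offset election with
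$$n_0=Km^KY^{d+1}\le2^{21\mu/h}\mu^{O(1)},\qquad k=M_0^*+\sum_{i\in[m]}(n_0+y_i).$$

**Weights.** Let $\Gamma=mY^d+1$ and
$$u(y)=d\,\Gamma^d-\sum_{j=1}^d\eta_j\Gamma^{d-j}y^j.$$
For $y\in\{0,\dots,Y\}$, this is an integer between $0$ and $2d\Gamma^d$. Let $u^*$ be the sum of $u$ over the target multiset. If $|I|=M_0^*$, then
$$\sum_{i\in I}u(y_i)-u^*=-\sum_{j=1}^d\eta_j\Gamma^{d-j}\big(M_j(I)-M_j^*\big).\tag{5}$$
Since $|M_j(I)-M_j^*|\le\Gamma-1$, the first nonzero term determines the sign of (5).

**Agents.** Let $\nu=\lceil\log_2(2d\Gamma^d+1)\rceil\le\mu^{O(1)}$. The product $\Pi$ of the first $\nu$ primes $p_1,\dots,p_\nu$ exceeds every $u(y_i)$. By the Chinese remainder theorem, there are integers $0\le a_{i,t}<p_t$ such that $u(y_i)/\Pi-\sum_ta_{i,t}/p_t$ is an integer.

For each $i$ and $t$, create $a_{i,t}$ agents who approve $o_i$ and $p_t-1$ mandatory candidates. There are enough of these, since $n_0\ge2^{\mu/h^2}$. The weight of $o_i$ is now below $\nu$. Add agents who approve only $o_i$ until
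$$w(o_i)=\nu+u(y_i)/\Pi<\nu+1.$$
For each mandatory candidate, add $m(\nu+1)$ agents who approve only that candidate. Let $F$ be the total weight of the mandatory candidates, and set
$$\beta=F+\nu M_0^*+u^*/\Pi.$$

**Correctness.** A committee that omits a mandatory candidate has score below $F\le\beta$. So the feasible committees are the sets $S_I$ with $|I|=M_0^*$ for which (5) is nonnegative.

Suppose a solution $I^*$ exists. Then $S_{I^*}$ is feasible. If $S_I$ is feasible and $I$ is not a solution, then (5) gives $\eta_j\big(M_j(I)-M_j(I^*)\big)<0$ at the first differing moment. Property 4 yields $D(S_I)<D(S_{I^*})$. Hence every optimal committee comes from a solution.

We can therefore decide the formula by running the algorithm and checking the moments of its output. The election has size $n_0\mu^{O(1)}=O(2^{22\mu/h})$ and can be written down within this bound. The total time is $O(2^{22a\mu/h})$, so Fact 1 gives $22a/h\ge\varepsilon$. ∎

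**Remark 2.** The same proof applies to algorithms that only output a list containing an optimal committee. So the lower bound does not come from any difficulty in evaluating or comparing index values. ◁

*Proof of Theorem 1.* Theorem 4 gives the algorithm. By Theorem 3, an index with Properties 1–3 that is not a cascade resolves $6h$ moments for every $h$. Theorem 6 then excludes every constant exponent. ∎

*Proof of Theorem 2.* Observation 3 gives the upper bounds. For the lower bounds, combine Observation 2 with Theorem 6, using every $h$ in part 2 and $h=\lfloor(b-1)/6\rfloor$ in part 3. ∎

*Proof of Corollary 2.* The first statement follows from Theorem 2. For the second, suppose the decision problem is in $\mathbf P$. Each entropy value has the form $\log k-(\log Z)/k$ with an integer $1\le Z\le k^k$, so distinct values differ by at least $2^{-k^{O(1)}}$. Binary search thus finds, in polynomial time, a threshold reached by exactly the optimal feasible committees.

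In the elections of Theorem 6, we can forbid $o_i$ by deleting it together with the agents who approve it, and then recomputing $F$ and $\beta$. Try each $o_i$ in turn, and keep it deleted if the threshold remains reachable. The remaining candidates form an optimal committee. So these elections are solved in polynomial time with an exponent independent of $h$, which contradicts the proof of Theorem 6. ∎

## 6 Epilogue

Under ETH, an organizer who accepts Properties 1–3 and needs exact optimization with an SAV bound has only a few choices left: how many power sums to compare, where to consult richness, and whether to finish with $LC$. If distinct profiles must never tie, the last choice is forced. This gives a computational reason for the index that Böhm et al. introduced for its explainability.

Our lower bounds concern exact optimization and use large committees. They also need finely graded weights, so they do not apply to the score of ordinary Approval Voting. We do not prove NP-hardness, and it would be interesting to know whether $\mathbf P\ne\mathbf{NP}$ suffices for the two classifications. Another natural next step is to drop Scale Invariance, which admits indices such as $-\sum_l2^{-n_l}$.

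# Appendix

## A Supplementary Material for Section 4

### A.1 Proof of Observation 1

For a function $f$ and a polynomial $x=\sum_nx_nT^n$, write $\langle f,x\rangle=\sum_nx_nf(n)$. If $f$ is continuous on $[n,n+j]$ and smooth in its interior, the mean value theorem for finite differences gives
$$\langle f,e_{j,n}\rangle=(-1)^{j+1}f^{(j)}(\xi)\quad\text{for some }\xi\in(n,n+j).\tag{6}$$

A Hill number of order $q\in(0,2]$ compares $S$ and $S'$ by the sign of $\langle f,\chi_S-\chi_{S'}\rangle$, where $f(n)$ is $n^q$, $-n\log n$, or $-n^q$, and $f(0)=0$. This gives Independence. Scaling all counts by $c$ multiplies the expression by $c^q$; for $q=1$, the additional linear term cancels because the committees have equal size. In each case, $(-1)^{j+1}f^{(j)}\ge0$ for all $j\ge2$, so (6) gives Complete Balancing. Order $0$ is the cascade $Ri$.

Each entry of a cascade satisfies Properties 1 and 2, and hence so does the cascade. On the transfer $e_{j,n}$, the change in $P_i$ is $0$ for $i<j$ and $j!$ for $i=j$. The change in $Ri$ is nonnegative, and $LC$ strictly increases. So the first entry that changes, if any, increases. ∎

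### A.2 Profile Differences in Offset Elections

**Lemma 1.** *Let $S_I,S_{I'}$ be committees of an offset election whose moments first differ at $j\ge1$. Then*
$$\chi_{S_I}-\chi_{S_{I'}}=\sum_{i=0}^{Y-j}a_i\,e_{j+1,n_0+i}$$
*for integers $a_i$ with $\sum_i|a_i|\le mY^j$. Their sum is the nonzero integer*
$$a=(-1)^j\big(M_j(I)-M_j(I')\big)/j!.$$

*Proof.* Let $F(T)=\sum_{i\in I}T^{y_i}-\sum_{i\in I'}T^{y_i}$. The profile difference is $-T^{n_0}(1-T)F(T)$. Since the moments below $j$ agree, the derivatives of $F$ of orders $0,\dots,j-1$ vanish at $1$, and $F^{(j)}(1)=M_j(I)-M_j(I')$. Hence $F=(1-T)^j\sum_ia_iT^i$ with integer coefficients, and $F^{(j)}(1)=(-1)^jj!\,a$.

The absolute values of the coefficients of $F$ sum to at most $m$. Each division by $1-T$ replaces the coefficients by at most $Y$ prefix sums, which multiplies this bound by at most $Y$. ∎

### A.3 Proof of Theorem 3

**An ordered group.** Every profile satisfies $\chi_S(1)=m$ and $\chi_S'(1)=k$, so profile differences lie in $\mathcal G=(1-T)^2\,\mathbb Z[T]$.

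Conversely, let $x,y\in\mathcal G$, and choose a nonconstant integer polynomial $\chi$ such that $\chi$, $\chi+x$, and $\chi+x+y$ have nonnegative coefficients. These are the profiles of three committees of one election: take $m=\chi(1)$ labels with $k=\chi'(1)$ candidates each.

By Independence, we may write $x\succeq0$ if $D(S)\ge D(S')$ whenever $\chi_S-\chi_{S'}=x$. The three committees show that $x\succeq0$ and $y\succeq0$ imply $x+y\succeq0$. Writing $x\succeq y$ for $x-y\succeq0$, we obtain a total preorder on $\mathcal G$. Its inequalities may be added, and positive integer factors may be cancelled. We use $\succ$ and $\sim$ for its strict and symmetric parts.

By Scale Invariance, substituting $T^c$ for $T$ preserves all comparisons. By Complete Balancing and (1),
$$e_{j,0}\succeq e_{j,1}\succeq\dots\succeq0\qquad\text{and}\qquad e_{j,n}\succeq e_{j+1,n}.$$

For $x,y\succeq0$, write $y\ll x$ if $ty\preceq x$ for all $t\in\mathbb N$. This holds in particular when $y\sim0$. We use three facts.

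- **(A)** If $z\ll x$ and $y\succeq0$, then $z\ll y$ or $y\ll x$. Otherwise $y\prec tz$ and $x\prec t'y$ for some $t,t'$, so that $x\prec tt'z$.
- **(B)** We have $e_{j,n}(T^c)=(1+T+\dots+T^{c-1})^je_{j,cn}$. This is a sum of $c^j$ transfers $e_{j,cn+i}$ with $0\le i<cj$, exactly one of which has $i=0$. Hence
$$e_{j,cn}\preceq e_{j,n}(T^c)\preceq c^je_{j,cn}\qquad\text{and}\qquad c^je_{j,c(n+j)}\preceq e_{j,n}(T^c).$$
- **(C)** By (B) and Scale Invariance, $e_{j,n}\ll e_{j',n'}$ if and only if $e_{j,cn}\ll e_{j',cn'}$. Likewise, $e_{j,n}\sim0$ if and only if $e_{j,cn}\sim0$.

Call an order $j\ge2$ *steep* if $e_{j,2}\ll e_{j,1}$, and *flat* otherwise. If $j$ is flat, then $e_{j,2}\succ0$, and (C) gives $e_{j,n}\succ0$ for all $n\ge1$.

**Case 1: All orders are flat.** We show that $D$ resolves $d$ moments for any given $d$. Let $\kappa=d+3$.

By (C), the relation $e_{j,2n}\ll e_{j,n}$ fails for every $n\ge1$. By (A), $e_{j,2^i}\ll e_{j,1}$ then fails for every $i\ge1$. So there is a $t\in\mathbb N$ with $e_{j,1}\preceq t\,e_{j,\kappa}$ for all $2\le j\le d+1$.

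Substituting $T^c$ and applying (B) gives $e_{j,c(j+1)}\preceq t\,e_{j,c\kappa}$. Since $j+1\le\kappa-1$, telescoping (1) yields
$$c\,e_{j+1,c\kappa}\preceq\sum_{n=c(\kappa-1)}^{c\kappa-1}e_{j+1,n}\preceq e_{j,c(\kappa-1)}\preceq t\,e_{j,c\kappa}\tag{7}$$
for all $c\in\mathbb N$ and $2\le j\le d+1$.

Take $K=2t\kappa$. The offset in Property 4 is then $n_0=c\kappa$ with $c=2t\,m^KY^{d+1}$. Consider two committees whose moments first differ at $j\le d$. By Lemma 1, their profile difference is
$$a\,e_{j+1,n_0}-E,\qquad\text{where}\quad E=\sum_ia_i\big(e_{j+1,n_0}-e_{j+1,n_0+i}\big).$$
By (1), each bracket lies between $0$ and $Ye_{j+2,n_0}$. So (7), applied at order $j+1$, gives
$$\pm2E\preceq2mY^{d+1}e_{j+2,n_0}\preceq e_{j+1,n_0}.$$
Since $e_{j+1,n_0}\succ0$ and $a$ is a nonzero integer, the profile difference has the strict sign of $a$. This is Property 4 with $\eta_j=(-1)^j$.

**Case 2: Some order is steep.** Let $J$ be the least steep order. We show in four steps that $D$ is a cascade with $b=J-1$.

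*Step 1: $e_{J,n+1}\ll e_{J,n}$ for every $n\ge0$.* For $n\ge1$, choose $i$ with $(n+1)^i\ge2n^i$. By (C),
$$e_{J,(n+1)^i}\preceq e_{J,2n^i}\ll e_{J,n^i}.$$
Apply (A) along the counts $n^i,\ n^{i-1}(n+1),\ \dots,\ (n+1)^i$. This gives $e_{J,c(n+1)}\ll e_{J,cn}$ for some $c$, and (C) removes the factor $c$. For $n=0$, we have $e_{J,2}\ll e_{J,1}\preceq e_{J,0}$, and we use (C) with $c=2$.

*Step 2: For $2\le j<J$,*
$$e_{j+1,1}\ll e_{j,1}\qquad\text{and}\qquad 2e_{j,n}\succeq e_{j,1}\ \text{ for all }n\ge1.\tag{8}$$
The first statement implies the second, because $e_{j,n}\succeq e_{j,1}-(n-1)e_{j+1,1}$ by (1). We prove the first by downward induction.

For $j=J-1$, we have $e_{J,2}\ll e_{J,1}\preceq e_{j,1}$. Since $j$ is flat, (A) gives $e_{J,2}\ll e_{j,2}$, and (C) gives $e_{J,1}\ll e_{j,1}$. For $j<J-1$, the second statement at order $j+1$ yields, for every $t$,
$$e_{j,1}\succeq\sum_{n=1}^{2t}e_{j+1,n}\succeq t\,e_{j+1,1}.$$

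*Step 3: For $2\le j<J$, either $e_{J,0}\ll e_{j,1}$ or $e_{j,1}\ll e_{J,0}$.* If the first relation fails, then $e_{j,1}\preceq t\,e_{J,0}$ for some $t$. By (B) and Step 1,
$$e_{J,0}(T^c)\preceq e_{J,0}+c^Je_{J,1}\preceq2e_{J,0}.$$
Together with (B) and (8), this gives
$$c^je_{j,1}\preceq2e_{j,1}(T^c)\preceq2t\,e_{J,0}(T^c)\preceq4t\,e_{J,0}.$$
As $c$ is arbitrary, the second relation follows.

*Step 4: Reading off the list.* Consider the sequence
$$e_{2,1},\ \dots,\ e_{J-1,1},\ e_{J,1},\ e_{J,2},\ \dots$$
By Steps 1–3, we can insert $e_{J,0}$ somewhere before $e_{J,1}$ so that every element is $\ll$ its predecessor.

The resulting elements form a $\mathbb Z$-basis of $\mathcal G$. Indeed, from a multiple of $(1-T)^j$ with $j<J$, we can subtract a unique integer multiple of $e_{j,1}$ to obtain a multiple of $(1-T)^{j+1}$. The $e_{J,n}$ with $n\ge0$ form a basis of the multiples of $(1-T)^J$.

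The basis elements that are $\sim0$ form a final segment and do not affect comparisons. Among the others, the first nonzero coordinate of $x\in\mathcal G$ determines the sign of $x$, because twice the sum of the later terms is bounded, up to sign, by that basis element. For a profile difference $x$, the coordinates have the following meaning.

- Only $e_{J,0}$ has a nonzero constant term, namely $-1$. Its coordinate is therefore the difference in $Ri$.
- For $j<J$, the change in $P_j$ is zero on all transfers of order above $j$, and it is $j!$ on $e_{j,1}$. If the coordinates of $e_{2,1},\dots,e_{j-1,1}$ vanish, then the coordinate of $e_{j,1}$ is the difference in $P_j$ divided by $j!$.
- If all these coordinates vanish, then the first nonzero coordinate among $e_{J,1},e_{J,2},\dots$ is minus the lowest nonzero coefficient of $x$. Its sign is the verdict of $LC$.

For $j<J$, we have $e_{j,1}\succ0$ because $j$ is flat. By (C), the $e_{J,n}$ with $n\ge1$ are either all $\succ0$ or all $\sim0$. Hence $D$ is the cascade built from $P_2,\dots,P_{J-1}$, with $Ri$ inserted at the position of $e_{J,0}$ if $e_{J,0}\succ0$, and with $LC$ appended if $e_{J,1}\succ0$. ∎

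### A.4 Proof of Observation 2

None of $\varphi^{(2)},\dots,\varphi^{(d+1)}$ vanishes identically near $0$. By tameness, there are $C,\rho>0$ such that, on $(0,\rho)$,
$$|\varphi^{(i)}(x)|\ge x^C\quad(2\le i\le d+1),\qquad|\varphi^{(i)}(x)|\le x^{-C}\quad(2\le i\le d+2).$$
Let $\eta_j$ be the sign of $\varphi^{(j+1)}$ on this interval, which is constant. Choose $K>\max\{2,2/\rho\}$ so large that $Km^K>2(2m)^{2C}$ for all $m\ge K$.

Consider committees $S_I,S_{I'}$ as in Property 4, with first differing moment $j\le d$. All their counts lie in $[n_0,n_0+Y+1]\subseteq[n_0,2n_0]$, so $mn_0\le k\le2mn_0$. Thus the interval $[n_0/k,(n_0+Y+1)/k]$ lies in $[1/(2m),2/m]\subseteq(0,\rho)$.

By Lemma 1 and (6), applied to $f(n)=\varphi(n/k)$, there are points $\xi_i$ in that interval with
$$k^{j+1}\big(D_\varphi(S_I)-D_\varphi(S_{I'})\big)=(-1)^j\sum_ia_i\,\varphi^{(j+1)}(\xi_i).$$
Replacing every $\xi_i$ by $n_0/k$ changes the right-hand side by at most
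$$mY^d\cdot\frac{2Y}{mn_0}\cdot(2m)^C=\frac{2(2m)^C}{Km^K}<(2m)^{-C}.$$
After this replacement, the right-hand side equals $(-1)^ja\,\varphi^{(j+1)}(n_0/k)$. Its absolute value is at least $(2m)^{-C}$, and by Lemma 1 it has the sign of $\eta_j\big(M_j(I)-M_j(I')\big)$. So $D_\varphi(S_I)-D_\varphi(S_{I'})$ is nonzero and has this sign too. ∎
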